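# Dimension-free semi-random sampling, asymptotic incoherence without a rate, and a Kadison–Singer theorem for compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery guarantees for subsampled isometries usually contain the logarithm of a bandwidth or of the ambient dimension. We show that this factor disappears when the samples are allowed to depend on one another. Given an isometry $U=(u_{ij})$ of $l^2$ and dyadic sampling rates $p_i$, we find one set of rows which, after weighting, is a restricted isometry for every support $S$, finite or infinite, such that $\sum_{j\in S}|u_{ij}|^2\log^4(\mathrm e^4/|u_{ij}|^2)$ is at most a small multiple of $p_i$ in each subsampled row. For constant rates this gives a partition of Kadison–Singer type that serves all these supports at once. Some logarithmic weight is necessary. As a consequence, asymptotic incoherence, with no assumption on its rate, permits stable recovery of all $k$-sparse sequences from a sampling set of density zero. Independent sampling can fail almost surely in this setting. We also give a decoder for infinite supports and, for finite matrices, a randomized polynomial-time construction of the sampling set.**

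***Index Terms*—Compressed sensing, asymptotic incoherence, semi-random sampling, restricted isometry, Kadison–Singer problem, Lovász local lemma**

## I. Introduction

Compressed sensing (CS) reconstructs a sparse signal from a small part of its measurements. In applications such as Magnetic Resonance Imaging the available measurements are dictated by the device, and the user decides only which of them to take. Thus we are given orthonormal bases $\{\psi_i\}$ and $\{\varphi_j\}$ for sampling and reconstruction. We must select a set $\Omega$ of rows of the isometry

$$U=(u_{ij}),\qquad u_{ij}=\langle\varphi_j,\psi_i\rangle ,$$

so that sparse vectors $x$ can be recovered from $P_\Omega Ux$.

Let $\mu(U)=\sup_{i,j}|u_{ij}|$ be the coherence. For an $N\times N$ matrix it suffices to keep a random fraction $k\mu(U)^2\,\mathrm{polylog}(N)$ of the rows in order to recover all $k$-sparse vectors [11], [14], [23]. The logarithm is harmless when $\mu(U)^2$ is close to $1/N$. When $N$ is very large compared with $1/\mu(U)$, and in particular when $N=\infty$, the estimate says nothing.

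### A. Asymptotic incoherence and semi-random sampling

Building on the infinite-dimensional theory of [3], Adcock, Hansen, Herrholz and Teschke [4] called $U$ *asymptotically incoherent* if

$$\mu(UP_n^\perp)\to0,\qquad n\to\infty, \tag{1}$$

where $P_n$ projects onto the first $n$ coordinates. They proposed that (1) makes subsampling possible even when $\mu(U)=1$. Their *semi-random* scheme takes all of the first rows and a random selection of later ones.

Condition (1) involves no rate and no bandwidth. The sampling condition announced in [4] does involve the logarithms of two bandwidths, and so do the later multilevel and variable density guarantees [1], [5], [19], [20]. These results therefore treat finitely many coefficients, and they need the coherence to decay fast enough to offset the logarithms. Such decay has been established for particular bases [4], [16]. Two questions remain:

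(i) Is (1) by itself enough for subsampling?

(ii) Can one sampling set serve signals whose nonzero coefficients are located arbitrarily far out, or are infinite in number?

For independent sampling the answer to (i) is no (Proposition 10). We show that both answers are yes for suitably dependent sampling.

### B. The Kadison–Singer problem

When the support $S$ is known, a dimension-free theorem is available. Suppose that $S$ is finite and that $\sum_{j\in S}|u_{ij}|^2\le\beta$ for all $i$. Marcus, Spielman and Srivastava [21] proved that the rows can be split into $r$ classes, each satisfying $\|P_\Omega UP_S\|^2\le(r^{-1/2}+\beta^{1/2})^2$. This settled Weaver's form [25] of the Kadison–Singer problem.

Their partition depends on $S$, whereas in CS the support is unknown. We need a single partition for a whole family of supports. No partition works for all supports obeying the above hypothesis (Proposition 12). Our main theorem shows that one does exist after each term $|u_{ij}|^2$ is multiplied by a power of its own logarithm.

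**Remark 1** The sums $\sum_{j\in S}|u_{ij}|^2$ also govern the guarantees of Adcock, Boyer and Brugiapaglia [2], which concern one signal with random signs in finite dimensions. General chaining bounds [12], [17] apply to structured sparsity models, at the price of logarithms of the dimension or of the number of samples. Embeddings that do not depend on the ambient dimension are known when the normalized secant set of the model has finite dimension [24]. This fails already for the $1$-sparse vectors in $l^2(\mathbb N)$.

### C. Example

Let $U$ be convolution on $\mathbb Z$ with an all-pass filter that spreads each spike over about $\ell$ positions. Let $x$ be an infinite spike train with at most $k$ spikes in any window of length $\ell$. One expects a sampling set of density about $k/\ell$ to suffice. However, independent sampling at any fixed rate below one leaves arbitrarily long gaps, and a spike in the middle of such a gap is almost invisible. In §IV-C we obtain, under a decay assumption on the filter, a set of density $\mathcal O(k\ell^{-1}\log^4(2\ell))$ that works for all such trains.

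### D. Key results and outline

Definitions are collected in §II. In §III we state the dimension-free sampling theorem (Theorem 5), its algorithmic version for finite matrices (Theorem 7) and a reconstruction guarantee that covers infinite supports (Theorem 8). In §IV we answer question (i) (Theorem 9), revisit the two-level scheme of [4], and discuss examples and sharpness. Proofs are in Appendices A and B.

## II. Schedules and loads

Throughout, $U=(u_{ij})$ is an operator between $l^2$ spaces with $\|U\|\le1$. Its columns are indexed by a countable set, and its rows by $\mathbb N$, $\mathbb Z$ or a finite interval. We write $\|\cdot\|$ for the $l^2$ and operator norms, and $\log$ for the natural logarithm. The letter $C$ denotes universal constants.

Each row is assigned a *rate* $p_i\in\{1,\frac12,\frac14,\ldots\}$. Rounding arbitrary positive rates up to this form costs at most a factor of two. We put $p(R)=\sum_{i\in R}p_i$ and

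$$A_\Omega x=\big(p_i^{-1/2}(Ux)_i\big)_{i\in\Omega}.$$

**Definition 2.** *A schedule assigns to each row $i$ a residue $\chi_i$ modulo $1/p_i$. Its sampling sets are*

$$\Omega_n=\{i:\ \chi_i\equiv n \bmod 1/p_i\},\qquad n\in\mathbb Z .$$

Row $i$ belongs to exactly a fraction $p_i$ of these sets, so rows with $p_i=1$ are always sampled. If all rates equal $1/r$, a schedule is a partition into $r$ classes.

Define

$$h(s)=s\log^4(\mathrm e^4/s),\quad 0<s\le1,\qquad h(0)=0 .$$

This function is increasing, and $h(s)\ge s$.

**Definition 3.** *The load of a set $S$ of columns on row $i$ is*

$$\Lambda_i(S)=\sum_{j\in S}h(|u_{ij}|^2).$$

*The set $S$ is $\delta$-admissible if $\Lambda_i(S)\le\delta p_i$ for every $i$ with $p_i<1$.*

The decoder requires a fractional version. Let $J_\delta$ be the set of $j$ for which $\{j\}$ is $\delta$-admissible. Let $\mathcal W_\delta$ consist of the sequences $w$ with values in $[0,1]$ that vanish outside $J_\delta$ and satisfy

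$$\sum_j w_j\,h(|u_{ij}|^2)\le\delta p_i\qquad\text{whenever }p_i<1. \tag{2}$$

We write $W=\mathrm{diag}(w)$. A set is $\delta$-admissible exactly when its indicator lies in $\mathcal W_\delta$.

**Remark 4** Without the logarithms, a bound on the load is necessary for the conclusion we seek. Suppose that $\|A_{\Omega_n}x\|^2\le(1+\eta)\|x\|^2$ for all $n$ and all $x$ supported in $S$. Every row $i$ lies in some $\Omega_n$, and the choice $x=P_SU^*e_i$ gives

$$\sum_{j\in S}|u_{ij}|^2\le(1+\eta)p_i. \tag{3}$$

## III. Dimension-free semi-random sampling

### A. The sampling theorem

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $\|U\|\le1$, let rates $p_i$ and $\eta\in(0,1)$ be given, and put $\delta=c\eta^4$. Then there is a schedule, each of whose sampling sets $\Omega$ satisfies (a) and (b).*

*(a) For every $x\in l^2$ with $\delta$-admissible support,*

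$$\big|\,\|A_\Omega x\|^2-\|Ux\|^2\big|\le\eta\|x\|^2. \tag{4}$$

*More generally, if $x=W^{1/2}z$ with $w\in\mathcal W_\delta$ and $z\in l^2$, the left side is at most $\eta\|z\|^2$.*

*(b) For every finite interval $I$ of rows,*

$$\big|\,|\Omega\cap I|-p(I)\big|\le\eta\,p(I)+\frac C\eta\log\frac{2|I|}{\eta\min_{i\in I}p_i}. \tag{5}$$

The hypothesis of (a) refers neither to the size of $U$ nor to the size or position of the support. No balancing property or relation between bandwidths is assumed.

Recall that $A$ has the *restricted isometry property* (RIP) of order $k$ with constant $\eta$ if $|\|Ax\|^2-\|x\|^2|\le\eta\|x\|^2$ for all $x$ with at most $k$ nonzero entries. Since $\Lambda_i(S)\le|S|\,h(\mu(U)^2)$, constant rates give the following.

**Corollary 6.** *Let $U$ be a finite or infinite isometry, let $\mu=\mu(U)$, and let $r$ be a power of two with*

$$k\,\mu^2\log^4(\mathrm e^4/\mu^2)\le c\eta^4/r .$$

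*Then the rows of $U$ can be split into $r$ classes such that, for each class $\Omega$, the matrix $\sqrt r\,P_\Omega U$ has the RIP of order $k$ with constant $\eta$.*

Thus $1/\mu^2$ takes the place of the dimension inside the logarithm. For finite matrices the schedule can also be computed. We count operations on real numbers, including logarithms and square roots, at unit cost.

**Theorem 7.** *Let $U$ in Theorem 5 be $N\times M$, and let $\epsilon\in(0,1)$. There is a randomized algorithm whose output is, with probability at least $1-\epsilon$, a schedule as in that theorem. Its expected running time is polynomial in $N$, $M$, $1/\epsilon$ and $\log(2/\min_ip_i)$.*

### B. Reconstruction

For $k$-sparse signals one may use $l^1$ minimization (see Theorem 9). A signal with infinite support need not lie in $l^1$, so we use a different decoder. It is a form of model-based hard thresholding [7], [9]. As in [15], the projection onto the model is only approximate.

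Let $U$ be an isometry. Apply Theorem 5 with $\eta=1/6$, take any one of the sampling sets, and put $A=A_\Omega$ and $\delta'=\delta/4$. Fix a tolerance $\tau>0$. Given data $y$, start from $x^0=0$ and repeat these steps:

- Compute $b_j=x^m_j+\langle y-Ax^m,Ae_j\rangle$ for $j\in J_{\delta'}$, and set $b_j=0$ for other $j$.
- Choose $w\in\mathcal W_{\delta'}$ that maximizes $\sum_jw_j|b_j|^2$ to within $\tau^2$.
- Set $x^{m+1}_j=b_j$ if $w_j\ge\frac12$, and $x_j^{m+1}=0$ otherwise.

The second step is a linear program. For an $N\times M$ matrix it has at most $M$ variables and, apart from $0\le w_j\le1$, at most $N$ constraints.

We measure the distance from the model by

$$\|x\|_*^2=\inf_{w\in\mathcal W_{\delta'}}\sum_j|x_j|^2/w_j,\qquad 0/0=0 .$$

**Theorem 8.** *In this setting, let $x\in l^2$ and $y=Ax+\xi$ with $\xi\in l^2$. For every $\delta'$-admissible $S$ with $\|x-P_Sx\|_*<\infty$, the iteration is well defined and*

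$$\|x^m-x\|\le2^{-m}\|x\|+25\|x-P_Sx\|_*+12\|\xi\|+4\tau .$$

The decoder is not told $S$. If $kh(\sup_j|u_{ij}|^2)\le\delta'p_i$ whenever $p_i<1$, the choice $w_j=\min\{1,k|x_j|/\|x\|_{l^1}\}$ gives the familiar bound $\|x\|_*\le\|x\|+\|x\|_{l^1}/\sqrt k$.

### C. Explanation of the method

To prove (4) it is enough to show that $\Omega$ contains about the right number of points from each level set of $i\mapsto p_i^{-1/2}|(Ux)_i|$. Approximating such sets by random sparsification of $x$ is Maurey's method, used for the RIP in [10], [14], [23]. The dimension enters those proofs when one names the retained coordinates.

We avoid naming them globally. A row or column has at most $d$ entries of squared modulus at least $1/d$, so passing along such an entry costs only $\log d$ bits. We break each approximate level set into connected pieces and describe each piece starting from one of its own rows. The Lovász local lemma then balances all pieces together. Bilu and Linial [8] used the local lemma over connected sets in a similar way for signings of bounded-degree graphs.

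The difficulty here is that degrees are unbounded and entries of all sizes interact. Moreover, deleting the small entries of $U$ can greatly increase its norm. We therefore assemble the pieces in stages, from the smallest entries to the largest, and discard negligible values after each stage. The cost of a stage then involves the norm of a truncated matrix only with a factor small enough to absorb it.

The resulting scheme is semi-random in a new sense. One draws all residues independently, and then redraws them on any piece that is out of balance.

## IV. Asymptotic incoherence, examples and sharpness

### A. No rate is needed

A set $\Omega\subseteq\mathbb N$ has *density zero* if $|\Omega\cap[1,N]|=o(N)$. Let $\sigma_k(x)$ be the $l^1$ error of best $k$-term approximation.

**Theorem 9.** *For an isometry $U$ of $l^2(\mathbb N)$, the following are equivalent.*

*(i) $U$ is asymptotically incoherent.*

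*(ii) For every $k$ there are rates $p_i\to0$ and a schedule such that each $\Omega_n$ has density zero and each $A_{\Omega_n}$ has the RIP of order $k$ with constant $1/3$.*

*If they hold, then for every $k$ there are rates and a set $\Omega$ of density zero with the following property. Whenever $x\in l^1(\mathbb N)$ and $\|y-A_\Omega x\|\le\tau$, every minimizer $\hat x$ of*

$$\inf_{z\in l^1(\mathbb N)}\|z\|_{l^1}\quad\text{subject to}\quad\|A_\Omega z-y\|\le\tau$$

*satisfies $\|\hat x-x\|\le C\sigma_k(x)/\sqrt k+C\tau$.*

This is out of reach of independent sampling, however the probabilities tending to zero are chosen.

**Proposition 10.** *There is an asymptotically incoherent unitary $U$ with the following property. If the rows are kept independently with probabilities $p_i$, where $\limsup p_i<1$, then almost surely $P_\Omega Ue_j=0$ for infinitely many $j$.*

### B. The two-level model

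The signals in [4] have $k_1$ nonzero coefficients among the first $M_1$, and $k_2$ further ones. For such a support,

$$\Lambda_i(S)\le\sum_{j\le M_1}h(|u_{ij}|^2)+k_2\,h\big(\mu(UP_{M_1}^\perp)^2\big). \tag{6}$$

Theorem 8 applies as soon as $p_i$ is at least the smaller of $1$ and $1/\delta'$ times the right side. The first term of (6) tends to zero as $i\to\infty$. It is responsible for the fully sampled initial rows. The second term is the sampling fraction proposed in [4], with the logarithm of the bandwidths replaced by a power of the logarithm of the inverse coherence. The last $k_2$ coefficients may lie anywhere.

In [4, §III-A] it is announced, without proof, that $l^1$ minimization needs no contribution from the first level once the initial rows satisfy the weak balancing property. As formulated there, this is not correct. The later theory [5] does include such interference between levels.

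**Proposition 11.** *For large $n$ there are an asymptotically incoherent unitary $U$ and a signal $x$ with the following properties. The parameters are $M_1=N_1=k_1=n$, $M_2=N_2=2n$ and $k_2=1$. Both balancing conditions of [4, §III-A] hold, and for a fixed failure probability [4, (22)] asks for only $m_2=\mathcal O(\log n)$ samples in the second level. Yet $x$ is not a minimizer of [4, (23)] for any choice of $m_2\le\sqrt n/(8\log n)$ such samples.*

### C. Two examples with infinite supports

*Filters.* Let $u_{ij}=f_{i-j}$ define an isometry of $l^2(\mathbb Z)$, and suppose that

$$|f_i|^2\le B\ell^{-1}(1+|i|/\ell)^{-2}$$

for some $B\ge1$ and $\ell\in\mathbb N$. If $S$ has at most $k$ points in any $\ell$ consecutive integers, summing over windows gives $\Lambda_i(S)\le CBk\ell^{-1}\log^4(2\ell)$. By Theorems 5 and 8, one set of upper uniform density $\mathcal O(Bk\ell^{-1}\log^4(2\ell))$ recovers every square-summable spike train of this kind.

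*Wavelets.* Take Fourier samples on $[0,1]$ and the Haar basis, and always sample the zero frequency. The Haar wavelet satisfies $|\hat\psi(\omega)|\le C\min\{|\omega|,|\omega|^{-1}\}$. Hence an entry with frequency $2^a\le|\omega|<2^{a+1}$ and scale $b$ has squared modulus at most $C2^{-a-|a-b|}$. A signal with at most $k$ nonzero coefficients at each of the infinitely many scales therefore has load at most $Ck2^{-a}(1+a)^4$ at this frequency. One set containing $\mathcal O(k\log^5N)$ frequencies in $[-N,N]$, for every $N\ge2$, recovers all such signals in $L^2$.

### D. A logarithm is necessary

The next argument is Szemerédi's cube lemma. Its use for the Walsh system goes back to Bourgain (see [12]).

**Proposition 12.** *Let $U$ be the unitary Walsh–Hadamard matrix of order $N=2^m$, and let $|\Omega|\le N/2$. Then there is an $x\neq0$ with $P_\Omega Ux=0$ whose support $S$ satisfies $\sum_{j\in S}|u_{ij}|^2\le3/m$ for every $i$.*

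So Theorem 5 becomes false, even for $p_i\equiv\frac12$, if $h$ is replaced by any function that is $o(s\log(1/s))$ as $s\to0$.

**Remark 13** We do not know the best power of the logarithm in $h$, which by the above lies between $1$ and $4$. Theorem 5 does not imply the theorem of [21], and it does not improve the known bounds for finite matrices with $\mu(U)^2\approx1/N$. Its constant $c$ is very small, and we have not tried to optimize it.

## Appendix A: Describing level sets

Fix $0<\gamma\le\frac12$ and put $\delta=\gamma^4/16$. Rows with $p_i=1$ contribute equally to both terms in (4), and columns outside $J_\delta$ are never used. We replace these rows and columns by zeros. Then still $\|U\|\le1$, and now

$$|u_{ij}|^2\le\delta p_i\qquad\text{for all }i,j. \tag{7}$$

Let $V=(v_{ij})$, where $v_{ij}=u_{ij}/\sqrt{p_i}$. The aim of this appendix is the following result.

**Proposition 14.** *There is a countable family $\mathcal R$ of finite nonempty sets of rows, possibly with repetitions, and there are costs $K(R)$, such that*

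$$\sum_{R\in\mathcal R:\ i\in R}\mathrm e^{-K(R)}\le\delta p_i\qquad\text{for all }i, \tag{8}$$

*and such that the following holds. For every $w\in\mathcal W_\delta$ and $z\in l^2$ there is a measurable function $\Gamma\ge0$ with*

$$\int_0^\infty\Gamma(\lambda)\,2\lambda\,\mathrm d\lambda\le C\delta\gamma^{-2}\|z\|^2. \tag{9}$$

*Moreover, for each $\lambda>0$ there is a disjoint union $R_\lambda$ of finitely many members of $\mathcal R$, of total cost at most $\Gamma(\lambda)$, such that $g=VW^{1/2}z$ satisfies*

$$\{i:|g_i|>(1+\gamma)\lambda\}\subseteq R_\lambda\subseteq\{i:|g_i|>(1-\gamma)\lambda\}. \tag{10}$$

### Levels

Put $L_t=32^t$ and $d_t=2^{L_t}$ for $t\ge0$. A nonzero entry has *level* $t\ge1$ if

$$1/d_t\le|u_{ij}|^2<1/d_{t-1}.$$

By (7), every nonzero entry has a level. Let $V_t$ be the part of $V$ of level $t$, and let $U_{\le t}$ be the part of $U$ of levels at most $t$. We use four facts.

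(F1) Every row and column has at most $d_t$ entries of level at most $t$, because its norm is at most one.

(F2) The rows and columns of $U_{\le t}$ thus have $l^1$ norm at most $\sqrt{d_t}$. By Schur's test $\|U_{\le t}\|\le\sqrt{d_t}$, so $\|U-U_{\le t}\|^2\le4d_t$.

(F3) By (7), $|v_{ij}|\le1$. If row $i$ has an entry of level $t$, then $\delta p_i\ge1/d_t$.

(F4) At level $t$ we have $\log(\mathrm e^4/|u_{ij}|^2)\ge L_t/64$. Hence, for $w\in\mathcal W_\delta$ and all $i$,

$$\sum_jw_j|(V_t)_{ij}|^2\le\kappa_t:=\delta(64/L_t)^4 .$$

Set

$$\epsilon_t=\tfrac12\gamma4^{-t},\qquad s_t=\epsilon_t/11,\qquad\sigma_t=s_t/\sqrt{\kappa_tL_t},\qquad\theta_t=d_t^{-2}.$$

### Atoms

Fix a level $t$ that contains an entry. We drop the subscript $t$, so that $v_{ij}$ temporarily denotes the entries of $V_t$. By (F3) we have $\delta\ge1/d$. Since $L^3\le d$, it follows that

$$\sigma\le s\,d. \tag{11}$$

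Put $\rho=s/d$ and $B=s/L$. Let $[\zeta]$ be the point nearest to $\zeta\in\mathbb C$ in the disc of radius $B$ about the origin. This map is $1$-Lipschitz, and $|\zeta-[\zeta]|\le|\zeta|^2/B$.

For each nonzero Gaussian integer $\nu$ we define three kinds of *atoms* of level $t$:

- the vector $(\nu\rho v_{ij})_i$, for each nonzero column $j$ of $V_t$;
- the clipped vector $([\nu\rho v_{ij}])_i$, for each such column;
- the vector $\nu\rho e_i$, for each nonzero row $i$ of $V_t$.

Atoms with different labels count as distinct. Each has cost $K=5L+3\log|\nu|$ and is supported on at most $d$ rows.

For each $\nu$, a row $i$ lies in the support of at most $3d$ atoms, and of none unless $\delta p_i\ge1/d$. Also $\sum_\nu|\nu|^{-3}\le14$, $\mathrm e^{-5L}\le d^{-7}$ and $d\ge2^{32}$. Therefore

$$\sum_{\alpha:\ i\in\operatorname{supp}\alpha}\mathrm e^{-K(\alpha)}\le\frac{\theta\,\delta p_i}{2\mathrm e}, \tag{12}$$

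where $\alpha$ ranges over the atoms of level $t$. An empty level has no atoms.

For every $t$, define

$$\phi_t(a)=\begin{cases}0,&a\le1/d_t,\\ a^2,&1/d_t<a\le1,\\ 1+\log a,&a>1.\end{cases}$$

Substituting $r=a/\lambda$ gives

$$\int_0^\infty\phi_t(a/\lambda)\,2\lambda\,\mathrm d\lambda=2a^2\big(\log d_t+\tfrac34\big)\le2L_ta^2. \tag{13}$$

**Lemma 15.** *Let $w\in\mathcal W_\delta$, $z\in l^2$ and $x=W^{1/2}z$. For each $t$ there is a finite sum $\hat g_t$ of distinct atoms of level $t$, of total cost at most $34L_t\sum_j\phi_t(|z_j|/\sigma_t)$, such that*

$$\|\hat g_t-V_tx\|_{l^\infty}\le\epsilon_t .$$

*Proof:* For an empty level take $\hat g_t=0$. Otherwise drop the subscript as above, and put $a_j=|z_j|/\sigma$. Call $j$ *small* if $a_j\le1/d$, *medium* if $1/d<a_j\le1$, and *large* if $a_j>1$. Only finitely many $j$ are not small.

We discard the small columns. By the Cauchy–Schwarz inequality, (F1) and (F4), they contribute at most $\sqrt\kappa\,\sigma/\sqrt d\le s$ to any row.

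We keep each medium column independently with probability $a_j^2$. Let $\zeta_j$ be the indicator of this event, and put $Y_{ij}=[v_{ij}x_j/a_j^2]$. The following sums run over medium $j$. By (F4),

$$\sum_ja_j^2\,\big|v_{ij}x_j/a_j^2\big|^2=\sigma^2\sum_jw_j|v_{ij}|^2\le s^2/L. \tag{14}$$

The error due to clipping therefore satisfies

$$\Big|\sum_ja_j^2Y_{ij}-\sum_jv_{ij}x_j\Big|\le\frac{s^2}{LB}=s .$$

Now consider $Z_i=\sum_j(\zeta_j-a_j^2)Y_{ij}$. Its terms are independent, centered and bounded by $s/L$. By (14) their total variance is at most $s^2/L$. Bernstein's inequality, applied to the real and imaginary parts at height $5s$, gives

$$\mathbb P(|Z_i|>8s)\le4\exp(-75L/16)\le d^{-3}.$$

Call row $i$ *exceptional* if $|Z_i|>8s$. Such a row has an entry in a medium column. The expected number of exceptional rows is thus at most

$$d^{-2}\,\#\{\text{medium }j\}\le\sum_{j\text{ medium}}a_j^2 .$$

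For each retained medium column, round $x_j/a_j^2$ to a nearest point $\nu\rho$ of the lattice $\rho\mathbb Z[\mathrm i]$ and take the corresponding clipped atom. For each large column, round $x_j$ in the same way and take the unclipped atom. Zero vectors are omitted. Rounding changes any row by at most $d\rho=s$.

The sum of these atoms differs from $V_tx$ in row $i$ by at most $3s+|Z_i|$. This is at most $11s=\epsilon$ unless the row is exceptional. In all cases $|Z_i|\le dB\le ds$. So in an exceptional row, one atom $\nu\rho e_i$ with $|\nu|\le d^3$ reduces the error to at most $\rho\le\epsilon$.

It remains to count the cost. By (11), medium columns use $|\nu|\le d^4$ and large columns use $|\nu|\le d^4a_j$. Hence each clipped atom and each row atom costs at most $17L$, and a large column costs at most $17L+3\log a_j$. The expected total cost is at most $34L\sum_j\phi_t(a_j)$, and some outcome does at least as well. ∎

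### Pieces

Consider a countable collection of *objects*, each with a finite nonempty support and a cost $K\ge0$. A finite nonempty set $G$ of objects is *connected* if the intersection graph of their supports is connected. Its cost $K(G)$ is the sum of their costs. It *covers* $i$ if one of their supports contains $i$.

The next lemma is a standard tree bound from the theory of cluster expansions (compare [18]).

**Lemma 16.** *Suppose that numbers $\beta_i\ge0$ satisfy*

$$\sum_{o:\ i\in\operatorname{supp}o}\exp\Big(-K(o)+\sum_{i'\in\operatorname{supp}o}\beta_{i'}\Big)\le\beta_i\qquad\text{for all }i .$$

*Then, for every $i$, the sum of $\mathrm e^{-K(G)}$ over connected $G$ covering $i$ is at most $\beta_i$.*

*Proof:* Let $\Sigma_m(i)$ be this sum restricted to $|G|\le m$, so that $\Sigma_0=0$. Given $G$, remove one object $o$ whose support contains $i$. The connected components of what remains cover disjoint sets of rows, and each covers a row of $\operatorname{supp}o$. Assign to each component one such row. Then $G$ is determined by $o$ and by a choice, for each $i'\in\operatorname{supp}o$, of at most one component covering $i'$. Hence

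$$\Sigma_m(i)\le\sum_{o:\ i\in\operatorname{supp}o}\mathrm e^{-K(o)}\prod_{i'\in\operatorname{supp}o}\big(1+\Sigma_{m-1}(i')\big).$$

Induction on $m$ gives $\Sigma_m(i)\le\beta_i$. ∎

Let $H_t$ be the map that sets to zero all entries of modulus at most $4\epsilon_t$. Fix $T$. We define *pieces* of level $t$ by downward induction, starting with no pieces of level $T+1$.

The objects of level $t$ are:

- the atoms of level $t$, with their costs;
- the pieces $P$ of level $t+1$, with the increased cost $K(P)+\theta_t\delta\,p(\operatorname{supp}P)$.

Each connected set $G$ of these objects defines the vector $H_t(\sum_{o\in G}o)$. If this vector is nonzero, it is a piece of level $t$, labeled by $G$ and of cost $K(G)$.

We claim that

$$\sum_{G\text{ connected at level }t,\ G\text{ covers }i}\mathrm e^{-K(G)}\le\theta_t\delta p_i. \tag{15}$$

The same bound then holds for the sum over pieces of level $t$ whose support contains $i$.

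To prove (15), apply Lemma 16 with $\beta_i=\theta_t\delta p_i$. On the support of an atom the $\beta_{i'}$ sum to at most $\theta_td_t\le1$. By (12), atoms thus contribute at most $\beta_i/2$ to the hypothesis of the lemma. For a piece of level $t+1$, the increase in cost cancels the sum of the $\beta_{i'}$. By induction, these pieces contribute at most $\theta_{t+1}\delta p_i\le\beta_i/2$. This proves the claim.

The families of pieces grow with $T$, and the cost of a piece does not change. We take their union over $T$. By monotone convergence, (15) remains true.

*Proof of Proposition 14:* For each piece $P$ of level $1$, include the set $\{i:|P_i|>1\}$ in $\mathcal R$ if it is nonempty, and give it the cost of $P$. Then (8) follows from (15).

Fix $w$ and $z$, and first take $\lambda=1$. Put $x=W^{1/2}z$ and $g^{(t)}=\sum_{t'\ge t}V_{t'}x$, so that $g^{(1)}=g$. By (F4), $\|V_tx\|_{l^\infty}\le\sqrt{\kappa_t}\|z\|$. Since $\sqrt{\kappa_t}$ decays like $1024^{-t}$, we may choose $T$ with $\|g^{(T+1)}\|_{l^\infty}\le8\epsilon_{T+1}$.

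With $\hat g_t$ from Lemma 15, define

$$b_{T+1}=0,\qquad b_t=H_t(b_{t+1}+\hat g_t),\quad t=T,\ldots,1 .$$

We claim that

$$\|b_t-g^{(t)}\|_{l^\infty}\le8\epsilon_t,\qquad\operatorname{supp}b_t\subseteq\{i:|g^{(t)}_i|>\epsilon_t\}. \tag{16}$$

This holds for $t=T+1$. If it holds for $t+1$, then $b_{t+1}+\hat g_t$ is within $8\epsilon_{t+1}+\epsilon_t=3\epsilon_t$ of $g^{(t)}$. Thresholding at $4\epsilon_t$ gives both assertions for $t$.

Next, $b_t$ is a finite sum of pieces of level $t$ with disjoint supports. Indeed, suppose this is true of $b_{t+1}$. Split its pieces, together with the atoms of $\hat g_t$, into connected components. Different components cover disjoint sets of rows, and $H_t$ acts entrywise. So the components that $H_t$ does not annihilate are the required pieces.

This step increases the total cost by at most the cost of $\hat g_t$ plus $\theta_t\delta\,p(\operatorname{supp}b_{t+1})$. By Lemma 15 and (16), the pieces of $b_1$ have total cost at most $\Gamma(1)$, where

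$$\Gamma(\lambda)=\sum_{t\ge1}\bigg(34L_t\sum_j\phi_t\Big(\frac{|z_j|}{\lambda\sigma_t}\Big)+\theta_t\delta\,p\big(\{i:|g_i^{(t+1)}|>\lambda\epsilon_{t+1}\}\big)\bigg).$$

Since $8\epsilon_1=\gamma$, the set $R_1=\{i:|(b_1)_i|>1\}$ satisfies (10). It is a disjoint union of members of $\mathcal R$ of total cost at most $\Gamma(1)$. For general $\lambda$, apply the same argument to $z/\lambda$.

Finally we prove (9). By (13), the first term at level $t$ integrates to at most

$$68L_t^2\sigma_t^{-2}\|z\|^2\le C\kappa_tL_t^3\epsilon_t^{-2}\|z\|^2\le C\delta\gamma^{-2}2^{-t}\|z\|^2 .$$

By (F2) and $\|x\|\le\|z\|$, the second term integrates to

$$\theta_t\delta\,\epsilon_{t+1}^{-2}\,\|(U-U_{\le t})x\|^2\le C\delta\gamma^{-2}\,16^td_t^{-1}\|z\|^2 .$$

Both bounds are summable in $t$. ∎

## Appendix B: Proofs

We use the local lemma in the following form. Let finitely many events $E_R$ be given, each determined by the independent variables $\chi_i$, $i\in R$. Suppose that numbers $\pi_R\in(0,1)$ satisfy

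$$\mathbb P(E_R)\le\pi_R\prod_{R'\ne R:\ R'\cap R\neq\emptyset}(1-\pi_{R'}).$$

Then:

(L1) With positive probability none of the events occurs [6].

(L2) The algorithm that repeatedly redraws the variables of an event that occurs stops after at most $\sum_R\pi_R/(1-\pi_R)$ redraws on average [22].

(L3) Any further event $E$, determined by the variables in a set $Q$, holds for the output with probability at most $\mathbb P(E)\prod_{R\cap Q\ne\emptyset}(1-\pi_R)^{-1}$ [13].

*Proof of Theorem 5:* Take $\gamma$, $\delta$ and $\mathcal R$ as in Appendix A. Add to $\mathcal R$ every finite interval $I$ of rows, with cost

$$K(I)=\log\frac{2|I|^3}{\delta\min_{i\in I}p_i}.$$

At most $m$ intervals of length $m$ contain a given row. So, with $\pi_R=\mathrm e^{-K(R)}$, the enlarged family satisfies

$$\sum_{R\ni i}\pi_R\le2\delta p_i,\qquad\pi_R\le\delta\min_{i\in R}p_i. \tag{17}$$

Choose the residues $\chi_i$ independently and uniformly. Let $E_R$ be the event that, for some $n$,

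$$\big|\,|\Omega_n\cap R|-p(R)\big|>\gamma\,p(R)+3K(R)/\gamma. \tag{18}$$

For fixed $n$, the count $|\Omega_n\cap R|$ is a sum of independent Bernoulli variables with mean $p(R)$. Hence

$$\mathbb E\exp\big(\pm\gamma(|\Omega_n\cap R|-p(R))\big)\le\exp\big(\tfrac34\gamma^2p(R)\big).$$

It follows that (18) has probability at most $2\pi_R^3\exp(-\gamma^2p(R)/4)$. As $n$ varies, $\Omega_n\cap R$ has period $1/\min_{i\in R}p_i$, which by (17) is at most $1/(2\pi_R)$. Thus

$$\mathbb P(E_R)\le\pi_R^2\exp(-\gamma^2p(R)/4).$$

On the other hand, (17) gives

$$\prod_{R'\cap R\neq\emptyset}(1-\pi_{R'})\ge\exp(-4\delta p(R))\ge\exp(-\gamma^2p(R)/4).$$

Combining the last two displays, we obtain

$$\mathbb P(E_R)\le\pi_R^2\prod_{R'\cap R\neq\emptyset}(1-\pi_{R'}). \tag{19}$$

By (L1), any finite number of the events can be avoided. The space of schedules is a product of finite sets, hence compact, and each event depends on finitely many coordinates. So some schedule avoids them all. Let $\Omega$ be one of its sampling sets.

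Let $x=W^{1/2}z$ and $g=Vx$. Put

$$X=\sum_{i\in\Omega}|g_i|^2=\|A_\Omega x\|^2,\qquad Y=\sum_ip_i|g_i|^2=\|Ux\|^2\le\|z\|^2 .$$

Since (18) fails for each of the sets that make up $R_\lambda$,

$$\big|\,|\Omega\cap R_\lambda|-p(R_\lambda)\big|\le\gamma\,p(R_\lambda)+3\Gamma(\lambda)/\gamma .$$

Write $D_\lambda=\{i:|g_i|>\lambda\}$. By (10),

$$|\Omega\cap D_{(1+\gamma)\lambda}|\le(1+\gamma)\,p(D_{(1-\gamma)\lambda})+3\Gamma(\lambda)/\gamma,$$

$$|\Omega\cap D_{(1-\gamma)\lambda}|+3\Gamma(\lambda)/\gamma\ge(1-\gamma)\,p(D_{(1+\gamma)\lambda}).$$

Integrate against $2\lambda\,\mathrm d\lambda$, and use (9) and $\delta=\gamma^4/16$. This gives

$$\frac X{(1+\gamma)^2}\le\frac{(1+\gamma)Y}{(1-\gamma)^2}+C\gamma\|z\|^2,\qquad\frac X{(1-\gamma)^2}+C\gamma\|z\|^2\ge\frac{(1-\gamma)Y}{(1+\gamma)^2}.$$

Hence $|X-Y|\le C_1\gamma\|z\|^2$ for a universal constant $C_1\ge2$. Taking $\gamma=\eta/C_1$ proves (a), with $c=1/(16C_1^4)$. Part (b) is the failure of (18) for intervals. ∎

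*Proof of Theorem 7:* Put $K_0=\log(N/\epsilon)$. We run the algorithm of (L2) on those events $E_R$ with $K(R)\le K_0$.

By (17), $\sum_R\pi_R\le N$. So there are at most $N\mathrm e^{K_0}$ such events, and the expected number of redraws is at most $2N$. Checking one event involves at most $\mathrm e^{K_0}$ values of $n$.

By (L3) and (19), each omitted event holds for the output with probability at most $\pi_R^2\le\mathrm e^{-K_0}\pi_R$. These probabilities sum to at most $\epsilon$. If no event holds, the proof of Theorem 5 applies to the output.

It remains to list the sets of cost at most $K_0$. Intervals are listed directly. Every piece of level $t$ costs at least $5L_t$, so only levels with $5L_t\le K_0$ matter. We treat them in decreasing order.

At each level, the atoms of cost at most $K_0$ have $|\nu|\le\mathrm e^{K_0/3}$ and can be listed directly. By (15), there are at most $N\mathrm e^{K_0}$ connected sets of objects of cost at most $K_0$. Each one with two or more members is obtained from a cheaper connected set by adding one object. All of them can therefore be generated in polynomial time. ∎

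*Proof of Theorem 8:* First suppose that $x$ is supported in $S$. Assume inductively that $x^m\in l^2$ is supported in a set $S_m\subseteq J_{\delta'}$ that is $2\delta'$-admissible. Put

$$v=x^m-x,\qquad r=b-x,\qquad\Delta=\|v\|/6+2\|\xi\| .$$

For any $w\in\mathcal W_{\delta'}$, the sequence $\tilde w=\max\{w,1_{S\cup S_m}\}$ lies in $\mathcal W_\delta$. By Theorem 5(a), the operator $Q=A\tilde W^{1/2}$ is bounded and $\|Q^*Q-\tilde W\|\le1/6$. In particular $\|Q\|\le2$. Since $\tilde W^{1/2}v=v$, we have

$$\tilde W^{1/2}r=(\tilde W-Q^*Q)v+Q^*\xi,\qquad\text{so}\qquad\sum_j\tilde w_j|r_j|^2\le\Delta^2. \tag{20}$$

It follows that the linear program has a finite value.

Let $w$ now be the weight that is chosen, and put $S_{m+1}=\{j:w_j\ge\frac12\}$. This set lies in $J_{\delta'}$ and is $2\delta'$-admissible. Compare $w$ with the feasible point $1_S$. As $b=r$ outside $S$, (20) yields

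$$\sum_{j\in S}(1-w_j)|b_j|^2\le\sum_{j\notin S}w_j|r_j|^2+\tau^2\le\Delta^2+\tau^2 .$$

Thus $\|P_{S\setminus S_{m+1}}b\|\le\sqrt2(\Delta+\tau)$. Also $\|P_{S\cup S_{m+1}}r\|\le\sqrt2\Delta$, again by (20). Since

$$x^{m+1}-x=P_{S\cup S_{m+1}}r-P_{S\setminus S_{m+1}}b,$$

we conclude that $\|x^{m+1}-x\|\le\frac12\|x^m-x\|+6\|\xi\|+2\tau$. Iterating gives

$$\|x^m-x\|\le2^{-m}\|x\|+12\|\xi\|+4\tau .$$

In general, let $x'=x-P_Sx$. Then $\|x'\|\le\|x'\|_*$, and Theorem 5(a) gives $\|Ax'\|\le2\|x'\|_*$. Apply the previous bound to $P_Sx$ with noise $\xi+Ax'$. ∎

*Proof of Theorem 9:* Let $\mu_i=\sup_j|u_{ij}|$. Each row and each column of $U$ tends to zero. So (1) and the condition $\mu_i\to0$ both say that, for every $\epsilon>0$, only finitely many entries exceed $\epsilon$ in modulus. They are therefore equivalent.

Assume (i), and take $\eta=1/3$ in Theorem 5. Let $p_i$ be the smallest dyadic rate that is at least

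$$\min\big\{1,\ \max\{k\,h(\mu_i^2)/\delta,\ i^{-1/2}\}\big\}.$$

Then $p_i\to0$, and every set of at most $k$ columns is $\delta$-admissible. Part (a) gives the RIP. Part (b) gives

$$|\Omega_n\cap[1,N]|\le2\sum_{i\le N}p_i+C\log(2N)=o(N).$$

Conversely, (ii) and (3) give $\mu_i^2\le\frac43p_i\to0$.

For the last assertion, use (ii) with $2k$ in place of $k$. By [11, Theorems 4.25 and 6.13], a finite matrix $A$ with the RIP of order $2k$ and constant $1/3$ satisfies

$$\|z-x\|\le Ck^{-1/2}\big(\|z\|_{l^1}-\|x\|_{l^1}+2\sigma_k(x)\big)+C\|A(z-x)\|$$

for all $x$ and $z$. This applies to any finite set of columns of $A_\Omega$, since their span is finite-dimensional. It extends to $x,z\in l^1(\mathbb N)$ by continuity, because the columns of $A_\Omega$ have bounded norms. Now take $z=\hat x$. ∎

*Proof of Proposition 10:* Let $F_n$ be the unitary $n\times n$ Fourier matrix, and put

$$U=\bigoplus_{a\ge1}F_{n_a},\qquad n_a=\lceil\log\log(a+2)\rceil .$$

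Since $n_a\to\infty$, condition (1) holds. Choose $\beta\in(0,1)$ with $p_i\le1-\beta$ for all large $i$. For large $a$, block $a$ is missed entirely with probability at least $\beta^{n_a}$. These events are independent, and $\sum_a\beta^{n_a}=\infty$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Proposition 11:* Put $\beta=1/\log n$ and $\alpha=\sqrt{1-\beta^2}$, and let

$$U_0=\begin{pmatrix}\alpha I&\beta F_n\\-\beta I&\alpha F_n\end{pmatrix},\qquad U=U_0\oplus F_n\oplus F_{n+1}\oplus\cdots .$$

Let $x$ have its first $n+1$ entries equal to one and all others zero.

We check the hypotheses of [4]. At the first level, the left side of [4, (8)] is $\beta^2$, which is small enough for large $n$, and the left side of [4, (9)] is zero. At the second level both are zero. Finally $\mu(UP_n^\perp)^2\le1/n$, so [4, (22)] is $\mathcal O(\log n)$.

Identify the rows $n+1,\ldots,2n$ with $\mathbb Z/n$. We may assume that $m_2\ge1$. The unsampled rows then contain a cyclic interval of length at least $n/m_2-1$. Put $g=\lfloor n/(2m_2)\rfloor$, and let $f$ be a translate of $i\mapsto\max\{0,1-|i|/g\}$ supported in that interval. Then $\sum_if_i=g$. Since the Fejér kernel is nonnegative, $\|F_n^*f\|_{l^1}=\sqrt n$.

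The vector

$$v=U_0^*(0,f)=(-\beta f,\ \alpha F_n^*f)$$

is annihilated by every sampled row. Moreover $\beta g\ge\beta n/(4m_2)\ge2\sqrt n$. Hence

$$\|x+v\|_{l^1}\le\|x\|_{l^1}-\beta g+\sqrt n<\|x\|_{l^1}. \qquad ∎$$

*Proof of Proposition 12:* Index the rows by $\mathbb F_2^m$. Start with $E_0=\Omega^c$ and $G_0=\{0\}$. Suppose that $E_t\subseteq\Omega^c$ is a union of cosets of a subspace $G_t$ of size $2^t$, and that

$$|E_t|\ge2\cdot4^{-2^t}N .$$

If $3\cdot2^t\le m$, then $|E_t|\ge2|G_t|$. Therefore

$$\sum_{y\notin G_t}|E_t\cap(E_t+y)|=|E_t|^2-|G_t||E_t|\ge|E_t|^2/2 .$$

For some $y\notin G_t$, the set $E_{t+1}=E_t\cap(E_t+y)$ thus has at least $|E_t|^2/(2N)$ elements. It satisfies the same hypotheses at stage $t+1$, with $G_{t+1}$ spanned by $G_t$ and $y$.

Continuing in this way, we find in $\Omega^c$ a coset of a subspace $G$ with $|G|>m/3$. Let $x$ be $U^*$ applied to the indicator of this coset. Then $P_\Omega Ux=0$, and the support of $x$ is $S=G^\perp$. Hence $\sum_{j\in S}|u_{ij}|^2=1/|G|<3/m$ for all $i$. ∎
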